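# A SHARP LOWER BOUND FOR THE BEST RANK-ONE APPROXIMATION RATIO OF A BIQUADRATIC TENSOR SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi asked for the best rank-one approximation ratio of the space of real $(n\times p)$-dimensional biquadratic tensors, $2\le n\le p$. We prove that it is at least $\sqrt{2/(n(n+2)p)}$. For every $n$, this is the exact value for all $p$ in an arithmetic progression, and hence the asymptotic value as $p\to\infty$ with $n$ fixed. If $n=2^k$ with $k\ge1$ or $n=3\cdot2^k$ with $k\ge2$, and $p$ is sufficiently large, it is the exact value if and only if $p$ is even. If $n=p$, it is the exact value if and only if $n=2,4,8$, or $16$. The proof of this classification turns an extremal tensor into an isoparametric hypersurface. We also find the ratio for $n=2$ and all $p$, and for $n=3$ and $p\equiv0,3,4\pmod 8$.

**Key words.** biquadratic tensors, best rank-one approximation ratio, Hurwitz–Radon matrices, isoparametric hypersurfaces

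## 1. Introduction.

Biquadratic tensors occur in elasticity, in quantum entanglement, and in polynomial optimization [10]. Qi [14] defined the best rank-one approximation ratio of a tensor space and showed that it bounds the convergence rate of the greedy rank-one update algorithm. For the space $\mathbb B_{n,p}=\mathrm{Sym}^2(\mathbb R^n)\otimes\mathrm{Sym}^2(\mathbb R^p)$, $2\le n\le p$, he proved

$$\frac1{n\sqrt p}\le \mathrm{App}(\mathbb B_{n,p})\le\frac1{\sqrt{np}}. \tag{1.1}$$

The last of his four open questions asks for the exact value.

His questions on other tensor spaces have received more attention. For general tensors, Li, Nakatsukasa, Soma, and Uschmajew [9] showed that his lower bound is attained precisely by multiples of orthogonal tensors. In cubical formats of order at least three, these exist only in dimensions $1,2,4,8$. Tensors with entries $\pm1$ are treated in [13]. Agrachev, Kozhasov, and Uschmajew [1] settled binary forms and ternary cubics. Tkachev [17] showed that Cartan's isoparametric cubics minimize the ratio of the uniform norm to the $L^2$ norm among harmonic cubics in their dimensions. For biquadratic tensors, the probabilistic bounds of Kozhasov and Tonelli-Cueto [8] show that the left side of (1.1) has the right order of magnitude, but they do not determine the constant.

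In section 2, we prove

$$\mathrm{App}(\mathbb B_{n,p})\ge\sqrt{\frac{2}{n(n+2)p}} \tag{1.2}$$

and characterize the tensors that attain this bound. The inequality comes from an average over the sphere, a device also used in [8], [17]. The main work is to decide when equality holds.

In section 3, we show that for every $n$ equality holds on an arithmetic progression of values of $p$. For two infinite families of $n$, we find all sufficiently large $p$ for which it holds. In section 4, we prove that for $n=p$ equality holds exactly in dimensions $2,4,8,16$. This is a biquadratic counterpart of Hurwitz's theorem. In section 5, we compute the ratio for three infinite families of formats in which (1.2) is strict. Section 6 lists some values. We do not determine the ratio for all pairs $(n,p)$, and section 7 states some questions that remain.

## 2. General discussion.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. It is convenient to allow any $n\ge2$ and $p\ge1$.

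A tensor $\mathcal A=(a_{ijkl})\in\mathbb B_{n,p}$ satisfies $a_{ijkl}=a_{jikl}=a_{ijlk}$, where $i,j\le n$ and $k,l\le p$. Let $K_{ij}$ be the symmetric $p\times p$ matrix $(a_{ijkl})_{k,l}$, and put

$$K(x)=\sum_{i,j=1}^n x_ix_jK_{ij}.$$

Then $\mathcal Ax^2y^2=y^\top K(x)y$ and $\|\mathcal A\|^2=\sum_{i,j}\|K_{ij}\|^2$. We specify a tensor by giving its quadratic map $K$. The bispectral radius

$$\rho_B(\mathcal A)=\max_{|x|=|y|=1}|\mathcal Ax^2y^2|$$

is the largest operator norm of $K(x)$ for $|x|=1$. By definition, $\mathrm{App}(\mathbb B_{n,p})$ is the minimum of $\rho_B(\mathcal A)/\|\mathcal A\|$ over nonzero $\mathcal A$. Denote

$$N(n,p)=\mathrm{App}(\mathbb B_{n,p})^{-2}=\max\{\|\mathcal A\|^2:\rho_B(\mathcal A)\le1\},\qquad c_n=\frac{n(n+2)}2 .$$

Block diagonal sums $K(x)\oplus K'(x)$ show that

$$N(n,p+p')\ge N(n,p)+N(n,p'). \tag{2.1}$$

Let $\mathbb E$ denote the average over the unit sphere of $\mathbb R^n$.

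**PROPOSITION 2.1.** *Let $q_{ij}=q_{ji}$, $1\le i,j\le n$, be vectors in a Euclidean space, and let $q(x)=\sum_{i,j}x_ix_jq_{ij}$. Then*

$$\sum_{i,j}|q_{ij}|^2=c_n\,\mathbb E|q(x)|^2-\frac{n^2}{2}\,|\mathbb E\,q(x)|^2. \tag{2.2}$$

*Proof.* We have $\mathbb E\,x_ix_j=\delta_{ij}/n$ and

$$\mathbb E\,x_ix_jx_kx_l=\frac{\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}}{n(n+2)}.$$

Hence $n\,\mathbb E\,q=\sum_iq_{ii}$ and $n(n+2)\,\mathbb E|q|^2=|\sum_iq_{ii}|^2+2\sum_{i,j}|q_{ij}|^2$. □

We call $\mathcal A$, or its map $K$, *balanced* if

$$K(x)^2=|x|^4I\quad\text{for all }x\in\mathbb R^n,\qquad\text{and}\qquad \mathbb E\,K(x)=0 .$$

The second condition says that $\sum_iK_{ii}=0$, that is, the entries of $K$ are harmonic polynomials. Balanced tensors play the part that orthogonal tensors play in [9].

**THEOREM 2.2.** *We have $N(n,p)\le c_np$, which is (1.2). A tensor with $\rho_B(\mathcal A)=1$ satisfies $\|\mathcal A\|^2=c_np$ if and only if it is balanced. If it is balanced, then $\operatorname{tr}K(x)=0$ for all $x$, and $p$ is even.*

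*Proof.* By (2.2),

$$c_np-\|\mathcal A\|^2=c_n\,\mathbb E\operatorname{tr}\bigl(I-K(x)^2\bigr)+\frac{n^2}2\,\|\mathbb E\,K(x)\|^2. \tag{2.3}$$

If $\rho_B(\mathcal A)\le1$, then $I-K(x)^2$ is positive semidefinite on the sphere. So both terms on the right are nonnegative, and both vanish exactly when $\mathcal A$ is balanced.

Let $\mathcal A$ be balanced. On the sphere, $K(x)$ has eigenvalues $\pm1$. Its trace is therefore a continuous integer-valued function, and hence constant. The average of this function is zero, so each eigenvalue has multiplicity $p/2$. □

By Theorem 2.2 and [14, section 2], the residuals of the greedy rank-one update algorithm in $\mathbb B_{n,p}$ satisfy

$$\|\mathcal A^{(k+1)}\|^2\le\Bigl(1-\frac2{n(n+2)p}\Bigr)\|\mathcal A^{(k)}\|^2 .$$

This one-step factor is optimal exactly when $\mathbb B_{n,p}$ contains a balanced tensor.

## 3. A rectangular biquadratic tensor space.

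Let $S_n$ be the set of $p$ for which $\mathbb B_{n,p}$ contains a balanced tensor. It consists of even numbers. It is closed under addition, since direct sums of balanced maps are balanced. We give three constructions of elements of $S_n$.

Define $h(1),\dots,h(8)$ to be $1,2,4,4,8,8,8,8$, and let $h(r+8)=16h(r)$. By the Hurwitz–Radon theorem [15], there is a linear map $L$ from $\mathbb R^r$ to the real $h(r)\times h(r)$ matrices such that $L(u)^\top L(u)=|u|^2I$. Consequently,

$$G_0=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad G_i=\begin{pmatrix}0&L(e_i)\\L(e_i)^\top&0\end{pmatrix},\quad 1\le i\le r, \tag{3.1}$$

are $r+1$ pairwise anticommuting symmetric matrices of order $2h(r)$, each with square $I$.

Let $P(2r)=2h(r)$ for $r\ge1$, let $P(3)=8$, and let $P(2r+1)=4h(r)h(2r+1)$ for $r\ge2$. Each $P(n)$ is a power of two.

**PROPOSITION 3.1.** *For every $n\ge2$, we have $P(n)\in S_n$.*

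*Proof.* Let $n=2r$, and write $x=(u,v)$ with $u,v\in\mathbb R^r$. Following the classical Hopf construction, put

$$K(u,v)=\begin{pmatrix}(|u|^2-|v|^2)I&2L(u)L(v)^\top\\2L(v)L(u)^\top&(|v|^2-|u|^2)I\end{pmatrix}. \tag{3.2}$$

Its entries are harmonic, and its square is $\bigl((|u|^2-|v|^2)^2+4|u|^2|v|^2\bigr)I=|x|^4I$.

Let $n=2r+1$, and write $x=(t,w)$ with $w\in\mathbb R^{2r}$. Let $K'(w)$ be the map (3.2), and take $G_0,\dots,G_n$ of order $2h(n)$ from (3.1). Put

$$K(t,w)=\Bigl(t^2-\frac{|w|^2}{2r}\Bigr)G_0\otimes I+\sqrt{2+\frac1r}\;t\sum_{i=1}^{2r}w_i\,G_i\otimes I+\sqrt{1-\frac1{4r^2}}\;G_n\otimes K'(w).$$

The three summands have harmonic entries and anticommute pairwise. Their squares add up to $(t^2+|w|^2)^2I$.

For $n=3$, take $G_0,\dots,G_4$ of order $2h(4)=8$. The same computation applies to

$$K(t,w)=\Bigl(t^2-\frac{|w|^2}2\Bigr)G_0+\sqrt3\Bigl(tw_1G_1+tw_2G_2+w_1w_2G_3+\frac{w_1^2-w_2^2}2\,G_4\Bigr).\qquad\square$$

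**PROPOSITION 3.2.** *If $n=2r$, then $\binom{2r}{r}\in S_n$.*

*Proof.* Let $\varepsilon_x$ be exterior multiplication by $x$, and let $\iota_x$ be its adjoint. On $\Lambda^r(\mathbb R^n)$, put $K(x)=|x|^2I-2\varepsilon_x\iota_x$. For $|x|=1$, the operator $\varepsilon_x\iota_x$ is an orthogonal projection, so $K(x)^2=I$. Also, $\sum_iK(e_i)=(n-2r)I=0$. □

**PROPOSITION 3.3.** *If $n=3\cdot2^k$ with $k\ge2$, then $S_n$ contains a number congruent to $2$ modulo $4$.*

*Proof.* Write $n=6c$, where $c=2^{k-1}$. Let $W$ be the irreducible representation of $SO(n)$ whose highest weight has $2c$ entries equal to $c+1$, followed by $c$ entries equal to $c$. Since $4\mid n$, all irreducible representations of $SO(n)$ are of real type [2, Chapter VI]. So we may take $W=\mathbb R^p$, with an orthogonal and absolutely irreducible action. We use the branching rule and Weyl's dimension formulas [4, sections 24.2 and 25.3].

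*Step 1: restriction to $SO(n-1)$.* The highest weights that occur in the restriction are those that interlace the given one, each with multiplicity one. There are exactly two, and they differ only in entry $2c$. Thus $W=W_+\oplus W_-$.

After adding half the sum of the positive roots, the weight of $W_\pm$ consists of the entry $2c\pm\frac12$ and the common entries

$$2c+\tfrac12+j\quad(1\le j\le2c-1),\qquad 2c-\tfrac12-j\quad(1\le j\le c-1).$$

A representation of $SO(n-1)$ with shifted weight $(m_i)$ has dimension proportional to $\prod_im_i\prod_{i<j}(m_i^2-m_j^2)$. Hence

$$\begin{aligned}\frac{\dim W_+}{\dim W_-}&=\frac{4c+1}{4c-1}\prod_{j=1}^{2c-1}\frac{j(4c+1+j)}{(j+1)(4c+j)}\prod_{j=1}^{c-1}\frac{(j+1)(4c-j)}{j(4c-1-j)}\\&=\frac{4c+1}{4c-1}\cdot\frac3{4c+1}\cdot\frac{4c-1}3=1.\end{aligned}$$

The Casimir operator of $SO(n-1)$ acts on such a representation as $\sum_im_i^2$ minus a constant. So its values $\kappa_\pm$ on $W_\pm$ are distinct.

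*Step 2: a balanced map.* Let $X(u,v)$ be the skew-symmetric matrix by which $uv^\top-vu^\top$ acts on $W$. Put

$$C(x)=-|x|^2\sum_{i<j}X(e_i,e_j)^2+\sum_jX(x,e_j)^2 .$$

This matrix is symmetric and quadratic in $x$. Both sums are independent of the orthonormal basis $(e_j)$. Choosing $e_1=x$ shows that, for $|x|=1$, $C(x)$ is the Casimir operator of the stabilizer of $x$. By Step 1,

$$K(x)=\frac{2C(x)-(\kappa_++\kappa_-)|x|^2I}{\kappa_+-\kappa_-}$$

satisfies $K(x)^2=|x|^4I$ and $\operatorname{tr}K(x)=0$. The average $\mathbb E\,K(x)$ commutes with $SO(n)$, so it is scalar by Schur's lemma. It has trace zero, so it vanishes. Thus $p\in S_n$.

*Step 3: the power of two in $p$.* For a finite set $T$ of nonnegative integers, let $D(T)$ be the product of $l^2-m^2$ over all $l>m$ in $T$. Weyl's formula gives $p=p_c$, where

$$p_c=\frac{D(T_c)}{D(R_c)},\qquad T_c=\{c,c+1,\dots,4c\}\setminus\{2c\},\qquad R_c=\{0,1,\dots,3c-1\}.$$

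We have $p_1=840/12=70$. It therefore suffices to show that $p_{2b}$ and $p_b$ have the same $2$-adic valuation whenever $b$ is a power of two.

In $p_{2b}$, pairs of opposite parity give odd factors. The even elements of $T_{2b}$ and $R_{2b}$ form the sets $2T_b$ and $2R_b$, so the even pairs contribute exactly $p_b$.

The odd elements are the numbers $2i+1$, with $b\le i<4b$ for $T_{2b}$ and $0\le i<3b$ for $R_{2b}$. A pair of them gives the factor $4|i-j|(i+j+1)$. The map $i\mapsto4b-1-i$ takes the first range onto the second. It preserves $|i-j|$ and replaces $s=i+j+1$ by $8b-s$. Since $0<s<8b$ and $8b$ is a power of two, $s$ and $8b-s$ have the same valuation. So the odd pairs contribute valuation zero. □

We can now state the main result on rectangular formats.

**THEOREM 3.4.** *The equality*

$$\mathrm{App}(\mathbb B_{n,p})=\sqrt{\frac2{n(n+2)p}} \tag{3.3}$$

*fails for every odd $p$. It holds in each of the following cases.*

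(a) *$n\ge2$ is arbitrary, and $p$ is a multiple of $P(n)$.*

(b) *$n$ is even, and $p$ is a sufficiently large multiple of $2^s$, where $s$ is the number of ones in the binary expansion of $n$.*

(c) *$n=2^k$ with $k\ge1$ or $n=3\cdot2^k$ with $k\ge2$, and $p$ is even and sufficiently large.*

(d) *$n=2$ or $n=4$, and $p\ge n$ is even.*

*The thresholds in* (b) *and* (c) *depend on $n$. Moreover, for every fixed $n\ge2$,*

$$\lim_{p\to\infty}\sqrt p\;\mathrm{App}(\mathbb B_{n,p})=\sqrt{\frac2{n(n+2)}}. \tag{3.4}$$

*Proof.* By Theorem 2.2, (3.3) is equivalent to $p\in S_n$, which forces $p$ to be even. Part (a) follows from Proposition 3.1 and closure under addition.

If $p_1,p_2\in S_n$, then $S_n$ contains all multiples of $\gcd(p_1,p_2)$ that are at least $p_1p_2$. By Legendre's formula, the $2$-adic valuation of $\binom n{n/2}$ is $s$. Since $P(n)$ is a power of two, Propositions 3.1 and 3.2 give (b). The case $s=1$ gives (c) for $n=2^k$. Propositions 3.1 and 3.3 give the rest of (c).

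Part (d) follows from $2\in S_2$ and $4,6\in S_4$. Finally, (a) and (2.1) give $c_n(p-P(n))\le N(n,p)\le c_np$, which implies (3.4). □

## 4. A square biquadratic tensor space.

A hypersurface of a sphere is called *isoparametric* if its principal curvatures are constant. We need two results on such hypersurfaces. The first is due to Münzner [12]; see also [3, Chapter 3]. The second is due to Stolz [16].

**THEOREM 4.1.** *Let $m_1,m_2$ be positive integers, and let $F$ be a quartic form on $\mathbb R^{2(m_1+m_2+1)}$ such that*

$$|\nabla F(z)|^2=16|z|^6,\qquad \Delta F(z)=8(m_2-m_1)|z|^2 .$$

*Then the regular level sets of $F$ on the unit sphere are isoparametric hypersurfaces with four distinct principal curvatures, of multiplicities $m_1,m_2,m_1,m_2$.*

**THEOREM 4.2.** *If such a hypersurface has $m_1\le m_2$, then $(m_1,m_2)$ is $(2,2)$ or $(4,5)$, or else $h(m_1)$ divides $m_1+m_2+1$.*

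Suppose that $\mathcal A\in\mathbb B_{n,n}$ is balanced. Then $n=2r$ by Theorem 2.2. Write

$$f(x,y)=\mathcal Ax^2y^2=y^\top K(x)y=x^\top M(y)x,$$

where $M(y)$ is symmetric. Exchanging $x$ and $y$ changes neither $\rho_B(\mathcal A)$ nor $\|\mathcal A\|$. Since $n=p$, Theorem 2.2 shows that $M$ is balanced too. Thus

$$K(x)^2=|x|^4I,\qquad M(y)^2=|y|^4I,\qquad \operatorname{tr}K(x)=\operatorname{tr}M(y)=0. \tag{4.1}$$

**PROPOSITION 4.3.** *If $\mathbb B_{2r,2r}$ contains a balanced tensor, then $r\in\{1,2,3,4,5,8\}$.*

*Proof.* Assume $r\ge2$. Write $z=(x,y)\in\mathbb R^{4r}$, $a=|x|^2$, and $b=|y|^2$. Define

$$F(z)=(a-b)^2+4f(x,y).$$

Then

$$\nabla_xF=4(a-b)x+8M(y)x,\qquad \nabla_yF=-4(a-b)y+8K(x)y.$$

By (4.1),

$$\begin{aligned}|\nabla_xF|^2&=16(a-b)^2a+64(a-b)f+64ab^2,\\|\nabla_yF|^2&=16(a-b)^2b-64(a-b)f+64a^2b.\end{aligned}$$

The terms in $f$ cancel in the sum, and $|\nabla F|^2=16(a+b)^3=16|z|^6$.

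Also, $\Delta f=2\operatorname{tr}M(y)+2\operatorname{tr}K(x)=0$. Hence

$$\Delta F=\Delta(a^2+b^2)-2\Delta(ab)=4(n+2)(a+b)-4n(a+b)=8|z|^2 .$$

So Theorem 4.1 applies with $(m_1,m_2)=(r-1,r)$. By Theorem 4.2, either $r=5$ or $h(r-1)$ divides $2r$. For $r=6,7,9,10$, the values of $h(r-1)$ are $8,8,8,16$, and none divides the corresponding $2r$. For $r\ge11$, we have $h(r-1)>2r$. □

Isoparametric hypersurfaces with multiplicities $(2,3)$ and $(4,5)$ do exist. So the cases $r=3$ and $r=5$ need another argument.

**PROPOSITION 4.4.** *The spaces $\mathbb B_{6,6}$ and $\mathbb B_{10,10}$ contain no balanced tensor.*

*Proof.* Suppose that $\mathcal A\in\mathbb B_{2r,2r}$ is balanced. Let $\mathbb P$ be the real projective space of dimension $2r-1$, so that $H^*(\mathbb P;\mathbb F_2)=\mathbb F_2[t]/(t^{2r})$.

We have $M(-y)=M(y)$. So by (4.1), the $\pm1$ eigenspaces of $M(y)$, $|y|=1$, form vector bundles $X_\pm$ of rank $r$ over $\mathbb P$, and $X_+\oplus X_-$ is trivial. Let $Y_+$ be the bundle of $+1$ eigenspaces of $K(x)$.

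For unit vectors $x$ and $y$, the conditions $f(x,y)=1$, $M(y)x=x$, and $K(x)y=y$ are equivalent. Therefore

$$Z=\{([x],[y])\in\mathbb P\times\mathbb P: f(x,y)=1\}$$

is both the projective bundle of $Y_+$ over the first factor and the projective bundle of $X_+$ over the second.

Let $\alpha\in H^1(Z;\mathbb F_2)$ be the pullback of $t$ from the first factor. We apply the projective bundle theorem [6, Chapter 17] to both descriptions of $Z$. In the first, pullback from the base is injective, so $\alpha^r\ne0$. In the second, $\alpha$ is the first Stiefel–Whitney class of the tautological line bundle, so

$$\alpha^r=\sum_{i=1}^rw_i(X_+)\,\alpha^{r-i}.$$

It follows that the total Stiefel–Whitney class $w(X_+)$ is not $1$.

Represent $w(X_\pm)$ by polynomials $\omega_\pm\in\mathbb F_2[t]$ of degree at most $r$. Their product is nonconstant, has degree at most $2r$, and is congruent to $1$ modulo $t^{2r}$. Hence

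$$\omega_+\omega_-=1+t^{2r}=(1+t)^2(1+t+\dots+t^{r-1})^2,$$

and $\deg\omega_+=r$.

For $r=3$ and $r=5$, the polynomial $1+t+\dots+t^{r-1}$ is irreducible over $\mathbb F_2$. So the only divisor of $1+t^{2r}$ of degree $r$ is $1+t^r$. Thus the first nonzero Stiefel–Whitney class of $X_+$ of positive degree is $w_r$. But the degree of such a class must be a power of two [11, Problem 8-B]. This is a contradiction. □

**THEOREM 4.5.** *For $n\ge2$,*

$$\mathrm{App}(\mathbb B_{n,n})\ge\frac1n\sqrt{\frac2{n+2}},$$

*with equality if and only if $n\in\{2,4,8,16\}$.*

*Proof.* Theorem 2.2 gives the inequality. Together with Propositions 4.3 and 4.4, it shows that equality requires $n\in\{2,4,8,16\}$. For these four values $P(n)=n$, so Proposition 3.1 gives equality. □

## 5. A biquadratic tensor space with $n=2$ or $n=3$.

We now compute the ratio in some formats that contain no balanced tensor. The parity effect in the next theorem parallels the one found by Kong and Meng [7] for general $2\times p\times p$ tensors.

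**THEOREM 5.1.** *For $p\ge2$,*

$$\mathrm{App}(\mathbb B_{2,p})=\begin{cases}1/\sqrt{4p}&\text{if }p\text{ is even},\\1/\sqrt{4p-2}&\text{if }p\text{ is odd}.\end{cases}$$

*Proof.* The even case is in Theorem 3.4(d). Let $p$ be odd and $\rho_B(\mathcal A)\le1$. For an orthonormal basis $(u,v)$ of $\mathbb R^2$, put

$$H(u,v)=\sum_{i,j}u_iv_jK_{ij}=\frac12K\Bigl(\frac{u+v}{\sqrt2}\Bigr)-\frac12K\Bigl(\frac{u-v}{\sqrt2}\Bigr).$$

This matrix has operator norm at most $1$. Rotating $(u,v)$ continuously to $(v,-u)$ changes $H$ to $-H$. Since $p$ is odd, $\det H$ vanishes for some basis. In that basis,

$$\|\mathcal A\|^2=\|K(u)\|^2+\|K(v)\|^2+2\|H(u,v)\|^2\le p+p+2(p-1).$$

Conversely, the scalar map $K(x)=|x|^2$ gives $N(2,1)\ge2$. By (2.1), $N(2,p)\ge4(p-1)+2$. □

For $n=3$, (2.2) shows that a quadratic map with $|q(x)|\le|x|^2$ satisfies $\sum_{i,j}|q_{ij}|^2\le15/2$. One linear relation improves this bound.

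**PROPOSITION 5.2.** *Let $q$ be as in Proposition 2.1, with $n=3$ and $|q(x)|\le|x|^2$ for all $x$. Suppose that $\sum_{i,j}s_{ij}q_{ij}=0$ for some nonzero symmetric matrix $(s_{ij})$ of trace zero. Then $\sum_{i,j}|q_{ij}|^2\le7$.*

*Proof.* After an orthogonal change of coordinates, $(s_{ij})$ is diagonal and $|s_{22}|$ is the largest of the $|s_{ii}|$. Then $q_{22}$ is a convex combination of $q_{11}$ and $q_{33}$. So we may write

$$q_{11}=m+e,\qquad q_{33}=m-e,\qquad q_{22}=m+\tau e,\qquad|\tau|\le1 .$$

Averaging $|q(x)|^2\le1$ over the points $(\pm1,\pm1,\pm1)/\sqrt3$ gives

$$\Bigl|m+\frac\tau3e\Bigr|^2+\frac49\sum_{i<j}|q_{ij}|^2\le1 .$$

Therefore

$$\begin{aligned}\sum_{i,j}|q_{ij}|^2&\le\frac92-\frac32|m|^2-\tau\langle m,e\rangle+\Bigl(2+\frac{\tau^2}2\Bigr)|e|^2\\&\le\frac92+\frac52\bigl(|m|^2+2|\langle m,e\rangle|+|e|^2\bigr).\end{aligned}$$

The last expression in parentheses equals $\max\{|q_{11}|^2,|q_{33}|^2\}$, which is at most $1$. □

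We also use Hopf's theorem [5]: if a bilinear map $B:\mathbb R^a\times\mathbb R^w\to\mathbb R^p$ satisfies $B(s,v)\ne0$ whenever $s\ne0$ and $v\ne0$, then $\binom pi$ is even for all $i$ with $p-w<i<a$.

**THEOREM 5.3.** *Let $p=8k+j\ge3$, where $0\le j\le7$, and let $\nu=\min\{j,4\}$. Then*

$$\mathrm{App}(\mathbb B_{3,p})\ge\sqrt{\frac2{15p-\nu}},$$

*with equality if $j\in\{0,3,4\}$. In particular, for $n=3$, (3.3) holds if and only if $8\mid p$.*

*Proof.* Let $\rho_B(\mathcal A)\le1$. Call a unit vector $v\in\mathbb R^p$ *degenerate* if $\sum_{i,l}s_{il}K_{il}v=0$ for some nonzero symmetric $3\times3$ matrix $(s_{il})$ of trace zero. The symmetric $3\times3$ matrices of trace zero form a space of dimension $5$.

By Lucas's theorem, $\binom p\nu$ is odd. Hopf's theorem with $a=5$ and $i=\nu$ then shows that every subspace of $\mathbb R^p$ of dimension greater than $p-\nu$ contains a degenerate vector. Choosing such vectors successively in orthogonal complements, we obtain an orthonormal basis $v_1,\dots,v_p$ whose first $\nu$ members are degenerate.

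Apply Proposition 5.2 to $q(x)=K(x)v_m$ for $m\le\nu$, and apply (2.2) for $m>\nu$. This gives

$$\|\mathcal A\|^2=\sum_{m=1}^p\sum_{i,l}|K_{il}v_m|^2\le7\nu+\frac{15}2(p-\nu)=\frac{15p-\nu}2 .$$

For equality, we use two small maps. Both satisfy $K(x)^2=|x|^4I$.

The first is $K(x)=2xx^\top-|x|^2I$, with $p=3$. Its average is $-I/3$, so (2.3) gives $\|\mathcal A\|^2=45/2-3/2=21$.

The second is (3.2) with $r=2$, restricted to the hyperplane on which the last coordinate of $v$ vanishes. It has $p=4$ and average $\frac13\operatorname{diag}(1,1,-1,-1)$, so (2.3) gives $\|\mathcal A\|^2=30-2=28$.

Now take the direct sum of $k$ balanced maps of order $P(3)=8$. If $j=3$, add the first map, and if $j=4$, add the second. The resulting tensor attains the bound. □

The lower bound for $\mathbb B_{3,3}$ can also be deduced by slicing from the value $1/\sqrt7$ for general $3\times3\times3$ tensors, which was found in [1].

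## 6. Numerical values.

Table 1 compares some of the exact values with the bounds (1.1). The first six rows contain all formats with $2\le n\le p\le4$. The format $(2,3)$ is the one used in the biquadratic experiment of [14].

TABLE 1. *Exact ratios and the earlier bounds.*

| $(n,p)$ | Lower bound in (1.1) | $\mathrm{App}(\mathbb B_{n,p})$ | Upper bound in (1.1) | Theorem |
|---|---|---|---|---|
| $(2,2)$ | $1/\sqrt8$ | $1/\sqrt8$ | $1/2$ | 4.5 |
| $(2,3)$ | $1/\sqrt{12}$ | $1/\sqrt{10}$ | $1/\sqrt6$ | 5.1 |
| $(2,4)$ | $1/4$ | $1/4$ | $1/\sqrt8$ | 5.1 |
| $(3,3)$ | $1/\sqrt{27}$ | $1/\sqrt{21}$ | $1/3$ | 5.3 |
| $(3,4)$ | $1/6$ | $1/\sqrt{28}$ | $1/\sqrt{12}$ | 5.3 |
| $(4,4)$ | $1/8$ | $1/\sqrt{48}$ | $1/4$ | 4.5 |
| $(4,6)$ | $1/\sqrt{96}$ | $1/\sqrt{72}$ | $1/\sqrt{24}$ | 3.4 |
| $(6,8)$ | $1/\sqrt{288}$ | $1/\sqrt{192}$ | $1/\sqrt{48}$ | 3.4 |
| $(8,8)$ | $1/\sqrt{512}$ | $1/\sqrt{320}$ | $1/8$ | 4.5 |
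| $(16,16)$ | $1/64$ | $1/48$ | $1/16$ | 4.5 |

## 7. Three open questions.

1. Does (3.3) hold for every $n\ge4$ and all sufficiently large even $p$? By Theorem 5.3, this is false for $n=3$.
2. How does the least element of $S_n$ grow with $n$? For even $n$, Proposition 3.1 bounds it by $2^{n/4+O(1)}$. We have no superlinear lower bound.
3. Does $n^{3/2}\mathrm{App}(\mathbb B_{n,n})$ converge, and to what limit? Its lower limit is at least $\sqrt2$ by Theorem 4.5, and its upper limit is finite by [8].
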